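# When does a fixed start always beat the normal kernel density estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort & Glad (1995) estimate a density by multiplying a start function with a kernel estimate of the correction factor. They found that this often beats the ordinary kernel estimator even when the start is poor, and suggested that it should be especially useful in higher dimensions. We determine when a start can have smaller exact mean integrated squared error at *every* square integrable density. The kernel is normal, both estimators use the same non-random bandwidth, and the start is any non-random positive continuous function, integrable or not. In dimensions one and two there is no such start. In dimension $d\ge3$ there is a critical sample size $n_d$, given by a variational formula, such that a start of this kind exists for $n<n_d$ and none exists for $n>n_d$. For $d=3$ one exists precisely when $n\le8$, and for $d=10$ one exists for every $n$ up to a million. In general $n_d^{2/d}\sim ed/4$. For large $d$ and $n$ exponential in $d$ we also give explicit starts that always win and that, for light-tailed densities and bandwidths of constant order, are worth an exponentially large multiple of the sample.

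**Key words:** *correction factor, curse of dimensionality, exact mise, Liouville theorem, Nash's inequality, Stein effect*

## 1. Introduction and summary

Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$ on $\mathbb R^d$. Write $K$ for the standard normal density and $K_h(x)=h^{-d}K(x/h)$. The kernel estimator, and the estimator of Hjort & Glad (1995) with start $w$, are

$$\tilde f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad 
\hat f(x)=\frac1n\sum_{i=1}^nK_h(x-X_i)\frac{w(x)}{w(X_i)}.\tag{1.1}$$

By a *start* we mean a non-random, positive, continuous function. Only ratios of $w$ enter, so it need not be integrable. The kernel estimator itself has a constant start. We measure performance by ${\rm mise}(\hat f)={\rm E}\int(\hat f-f)^2\,dx$.

Hjort & Glad computed the exact mise of both estimators for fifteen univariate test densities, using the normal kernel and a fixed normal start. The normal start sometimes lost, but it also won in many cases that were far from normal. They proposed that the constant start is too cautious, and speculated that their method would be particularly valuable in higher dimensions.

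The strongest form of these two suggestions is that, in high enough dimension, some start improves on the constant one whatever the true density is. Call $w$ *safe* at $(n,h)$ if ${\rm mise}(\hat f)\le{\rm mise}(\tilde f)$ for every square integrable density. Say that $w$ *always wins* if the inequality is strict for every such density. We find out when non-constant safe starts exist.

For $d\ge3$ define

$$\lambda_d=\sup{\rm E}\bigl(|Y-Z|^2-\tfrac12d+1\bigr)e^{-|Y-Z|^2},
\qquad n_d=1+\frac{\frac12d-1}{\lambda_d},\tag{1.2}$$

where the supremum is over independent and identically distributed $Y,Z$ in $\mathbb R^{d-1}$. It is finite, and positive by (5.4) below.

Section 2 gives an exact formula for the difference in mise. In Section 3 we show that for $n<n_d$ the start of Student form

$$w(x)=(\rho^2+|x-\mu|^2)^{-\gamma}\tag{1.3}$$

always wins, provided $\gamma$ is small and $\rho/h$ is large. The centre $\mu$ is arbitrary, like the point towards which a Stein estimator shrinks. Section 4 proves the converse: if $n>n_d$, or if $d\le2$, every safe start is constant. No symmetry, differentiability or parametric form is assumed there. The only case left undecided is $n=n_d$, should $n_d$ be an integer.

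Section 5 evaluates $n_d$ to within a factor $\sqrt e$, with the following results.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| some start always wins if $n\le$ | 8 | 49 | 261 | 1,350 | 7,000 | 37,000 | 200,000 | 1,100,000 |
| only constants are safe if $n\ge$ | 9 | 57 | 325 | 1,820 | 10,300 | 60,000 | 331,000 | 1,840,000 |

The least dimension in which some start always wins is asymptotic to $2\log n/\log\log n$. The threshold is also closely tied to the curse of dimensionality. As $d$ grows, the best relative mise of the kernel estimator at a standard normal density, with $n_d$ observations, tends to $(1-e^{-1/e})^2\approx0.095$. So in high dimensions the constant start can be uniformly improved until the sample is large enough for the kernel estimator to be reasonably accurate.

The gain established in Section 3 is small. Section 6 works further below the threshold, where explicit values of $\gamma$ and $\rho$ can be given and the saving in sample size can be exponential in $d$. Section 7 contains further remarks.

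Earlier comparisons of these and related estimators rest on large-sample bias formulae, or on computations and simulations for selected densities; see Hjort & Jones (1996), Jones, Signorini & Hjort (1999) and Naito (2004). Cline (1988) characterised the kernels that no other kernel improves on for all densities and sample sizes, and the normal kernel is one of them. Muandet et al. (2016) study Stein-type shrinkage for a different target, the kernel mean embedding. We know of no earlier result on safe starts.

Several ideas used below have classical models. The role of superharmonic functions and recurrence in admissibility goes back to Brown (1971), Stein (1981) and Eaton (1992). The condition $n<n_d$ says that a certain matrix has trace larger than twice its largest eigenvalue, uniformly over distributions, and this is the form of Bock's (1975) condition for shrinking a normal mean. Section 4 is a nonlocal relative of the Liouville theorem of Cutrì & Leoni (2000) for Pucci's operators. Section 5 relies on the sharp Nash inequality of Carlen & Loss (1993).

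## 2. Exact comparison for a fixed start

A change of scale reduces everything to $h=1$, which we assume in the proofs. Safety is preserved when $w$ is translated, rotated or multiplied by a constant. Put $R=\int K^2\,dx=(4\pi)^{-d/2}$. For two points $y,z$ write $m=\frac12(y+z)$ and $u=\frac12(y-z)$. Then

$$K(x-y)K(x-z)=Re^{-|u|^2}\,\pi^{-d/2}e^{-|x-m|^2}.\tag{2.1}$$

Below, $Y$ and $Z$ are independent with a common distribution, and $U=\frac12(Y-Z)$. We use the abbreviation

$${\rm E}_*k=n^{-1}{\rm E}\,k(Y,Y)+(1-n^{-1})\,{\rm E}\,k(Y,Z).$$

**Lemma 1.** *Let*

$$J(y,z)=\int K(x-y)K(x-z)\Bigl\{\frac{w(x)^2}{w(y)w(z)}-1\Bigr\}\,dx .$$

*If ${\rm mise}(\hat f)$ is finite and $Y,Z$ have density $f$, then $\Delta(f)={\rm mise}(\hat f)-{\rm mise}(\tilde f)$ is given by*

$$\Delta(f)={\rm E}_*J-2\,{\rm E}\,K(Y-Z)\Bigl\{\cosh\log\frac{w(Y)}{w(Z)}-1\Bigr\}.\tag{2.2}$$

*In particular $\Delta(f)\le{\rm E}_*J$.*

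**Proof:** Expanding the squares gives ${\rm E}\int\hat f^2-{\rm E}\int\tilde f^2={\rm E}_*J$. Also ${\rm E}\int\hat ff={\rm E}\,K(Y-Z)w(Z)/w(Y)$. Averaging this with the same expression with $Y$ and $Z$ interchanged produces the hyperbolic cosine. □

So no start can make the cross term of the mise worse. For a slowly varying start the remaining term is governed by the Hessian of $\log w$. If $q$ is a polynomial of degree at most two with Hessian $Q$, then (2.1) gives

$$\int K(x-y)K(x-z)\{2q(x)-q(y)-q(z)\}\,dx={\rm tr}\{QM(y,z)\},\tag{2.3}$$

where $M(y,z)=Re^{-|u|^2}(\frac12I-uu^\top)$. If $Y$ has distribution $P$ and $g=K*P$, then (2.1) also gives

$$\int g^2\,dx=R\,{\rm E}\,e^{-|U|^2},\qquad 
\int|\nabla g|^2\,dx=R\,{\rm E}(\tfrac12d-|U|^2)e^{-|U|^2}={\rm E}\,{\rm tr}\,M(Y,Z).\tag{2.4}$$

We shall use one elementary observation three times. Suppose $k$ is bounded, $\lambda\ge0$, and ${\rm E}\,k(Y,Z)\le\lambda$ for all distributions $P$. Applying this to the distribution proportional to $b\,dP$ shows that, for bounded $b\ge0$,

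$${\rm E}\,b(Y)b(Z)k(Y,Z)\le\lambda\{{\rm E}\,b(Y)\}^2\le\lambda\,{\rm E}\,b(Y)^2.\tag{2.5}$$

The next lemma shows that the least favourable distributions lie in hyperplanes. This is why $\mathbb R^{d-1}$ appears in (1.2).

**Lemma 2.** *Let $d\ge3$ and let $\omega$ be a unit vector. The supremum of ${\rm E}\,{\rm tr}\{(2\omega\omega^\top-I)M(Y,Z)\}$ over all distributions is $R\lambda_d$. So is the supremum over distributions on the hyperplane orthogonal to $\omega$.*

**Proof:** Take $\omega=e_1$, the first coordinate vector, and write $u=(u_1,\bar u)$. The trace equals

$$Re^{-u_1^2}e^{-|\bar u|^2}\bigl(|\bar u|^2-u_1^2-\tfrac12d+1\bigr).$$

On the hyperplane $u_1=0$, and the supremum is $R\lambda_d$ by (1.2). In general, drop the term $-u_1^2$ in the bracket and write

$$e^{-u_1^2}=\int\chi(s-y_1)\chi(s-z_1)\,ds,\qquad\chi(s)=\pi^{-1/4}e^{-s^2/2}.$$

Apply (2.5) for each $s$ and integrate, using $\int\chi^2=1$. □

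## 3. Starts that always win

**Theorem 1.** *Let $d\ge3$ and $n<n_d$. There are positive $\gamma_0$, $\rho_0$ and $\kappa$, depending only on $n$ and $d$, with the following property. If $0<\gamma\le\gamma_0$ and $\rho\ge\rho_0h$, then the start (1.3) satisfies*

$${\rm mise}(\hat f)\le{\rm mise}(\tilde f)-\kappa\gamma h^{-d}\,{\rm E}\frac{h^2}{\rho^2+|X_1-\mu|^2}$$

*for every $\mu$ and every square integrable density $f$.*

A single start therefore always wins at all bandwidths below any prescribed upper limit.

**Proof:** Take $\mu=0$, $h=1$ and $\gamma\le1\le\rho$. Constants $C$ depend only on $d$. Put

$$A(y)=\rho^2+|y|^2,\qquad V=-\log w=\gamma\log A,\qquad a=2\gamma/A .$$

The Hessian of $V$ is

$$H(y)=a(y)\{(1-\theta)I+\theta(I-2\omega\omega^\top)\},\qquad\theta=|y|^2/A(y),\quad\omega=y/|y|.$$

By (2.4) and Lemma 2, for every point $\xi$ and every distribution,

$${\rm tr}\{H(\xi)M(\xi,\xi)\}\ge R(\tfrac12d-1)a(\xi),\qquad
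-{\rm E}\,{\rm tr}\{H(\xi)M(Y,Z)\}\le R\lambda_d\,a(\xi).\tag{3.1}$$

We first approximate $J$. One has $|\nabla V|^2\le2\gamma a$, and the third derivatives of $V$ are bounded by $Ca/\rho$. Since $A^{1/2}$ has Lipschitz constant one, $A(x)/A(y)$ lies between $(1+|x-y|/\rho)^{-2}$ and $(1+|x-y|/\rho)^2$.

Let $s=V(y)+V(z)-2V(x)$ and $\ell=1+|x-y|+|x-z|$. These bounds give $s^2\le C\gamma a(y)\ell^4$ and $e^{|s|}\le\ell^4$, so that

$$|e^s-1-s|\le C\gamma a(y)\ell^8 .$$

Replacing $V$ by its second order Taylor polynomial at $y$ changes $s$ by at most $Ca(y)\ell^5/\rho$. As $\int K(x-y)K(x-z)\ell^8\,dx\le C$, identity (2.3) yields

$$J(y,z)\le-{\rm tr}\{H(y)M(y,z)\}+C(\gamma+\rho^{-1})a(y).\tag{3.2}$$

In particular ${\rm mise}(\hat f)$ is finite.

Next we deal with the dependence of $H$ on $y$. Let $\chi$ be the indicator of the ball of radius $\rho^{1/2}$ about zero, normalised so that $\int\chi^2=1$. Then

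$$\Bigl|1-\int\chi(y-\xi)\chi(z-\xi)\,d\xi\Bigr|\le C|y-z|\rho^{-1/2}.$$

For $|\xi-y|\le\rho^{1/2}$, both $H(\xi)-H(y)$ and $a(\xi)-a(y)$ are bounded in size by $Ca(y)\rho^{-1/2}$. Since $(1+|y-z|)M(y,z)$ is bounded,

$$-{\rm tr}\{H(y)M(y,z)\}\le-\int\chi(y-\xi)\chi(z-\xi)\,{\rm tr}\{H(\xi)M(y,z)\}\,d\xi+Ca(y)\rho^{-1/2}.$$

By (3.1) and (2.5), the first term on the right has expectation at most

$$R\lambda_d\int a(\xi)\,{\rm E}\,\chi(Y-\xi)^2\,d\xi\le(R\lambda_d+C\rho^{-1/2})\,{\rm E}\,a(Y).$$

Use this in (3.2) for ${\rm E}\,J(Y,Z)$, and the first part of (3.1) for ${\rm E}\,J(Y,Y)$. Since $\frac12d-1=(n_d-1)\lambda_d$, Lemma 1 gives

$$\Delta(f)\le\bigl\{-R\lambda_d(n_d-n)/n+C(\gamma+\rho^{-1/2})\bigr\}\,{\rm E}\,a(Y).$$

The theorem follows on taking $\gamma_0$ small and $\rho_0$ large. □

## 4. Above the threshold only constant starts are safe

**Theorem 2.** *Suppose that $d\le2$, or that $d\ge3$ and $n>n_d$. A start that is safe at $(n,h)$ for some $h>0$ is constant.*

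For a start of the form (1.3), a thin layer of probability placed far from $\mu$ produces a loss; see 7C. The difficulty is that a general start may oscillate on the scale of the bandwidth and gain from the last term of (2.2). We touch $\log w$ from below by a smooth function at distant points, and show that the gap between the two cannot compensate for the loss at all translates of a test density at once.

**Proof:** Let $w$ be safe at $(n,1)$.

*Step 1: $w^2$ is superharmonic.* Let $f$ be uniform on a ball shrinking to a point $y$. The last term of (2.2) tends to zero, and ${\rm E}\int\tilde f^2\le R$. Fatou's lemma applied to ${\rm E}\int\hat f^2$ gives $\int K(x-y)^2w(x)^2\,dx\le R\,w(y)^2$. Let $S_j$ be the random walk with ${\cal N}(0,\frac12I)$ steps. By iteration,

$${\rm E}\,w(y+S_j)^2\le w(y)^2\qquad\text{for all }y\text{ and }j.\tag{4.1}$$

The positive supermartingale $w(S_j)^2$ converges. For $d\le2$ the walk visits every open ball infinitely often, so $w$ is constant.

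From now on let $d\ge3$ and $n>n_d$, and suppose that $w$ is not constant. By (4.1), $w$ does not attain its infimum. Take $j=\lceil(1+|y|)^2\rceil$ in (4.1) and keep only the event $|y+S_j|\le1$. This gives

$$w(y)\ge c_1(1+|y|)^{-d/2}\tag{4.2}$$

for some $c_1>0$.

For a distribution $P$ put $G(P)={\rm E}_*M$. This matrix is positive definite, since $M(y,y)=\frac12RI$ and ${\rm E}\,M(Y,Z)=\int\nabla g\nabla g^\top dx$ with $g=K*P$. By Lemma 2 and $n>n_d$, there is a $P_0$ on the hyperplane $\{y_1=0\}$ with $2G_{11}(P_0)>{\rm tr}\,G(P_0)$. Fix $\alpha\in(0,1)$ so small that

$${\rm tr}\{HG(P_0)\}<0,\qquad\text{where now }H=I-(2-\alpha)e_1e_1^\top.\tag{4.3}$$

*Step 2: touching from below.* For $0<\eta\le1$, the function $\log w(y)+\eta|y|^\alpha$ attains its minimum $F(\eta)$ at some point $y_\eta$, by (4.2). Write $r=|y_\eta|$. Then $r\to\infty$ as $\eta\to0$, since a finite limit point of $y_\eta$ would minimise $w$.

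By (4.2), $F(\eta)\ge-C\{1+\log(1/\eta)\}$. On the other hand $F(\eta/2)\le F(\eta)-\frac12\eta r^\alpha$. Summing over $\eta=2^{-j}$ shows that the numbers $\eta r^\alpha$ have bounded averages. There is thus a sequence $\eta\to0$ along which $\eta r^\alpha\le\beta$ for a constant $\beta$. All limits in Steps 2 and 3 are taken along it.

For each $\eta$, rotate so that $y_\eta=re_1$, move the origin to $y_\eta$, and normalise the start to equal one there. The resulting start is safe and has the form

$$w_\eta=e^{-V}(1+\varepsilon v),\qquad V(x)=\eta(|re_1+x|^\alpha-r^\alpha),\qquad\varepsilon=\eta\alpha r^{\alpha-2}\to0 .$$

Here $v=v_\eta$ is continuous, $v\ge0$ and $v(0)=0$. We have $\nabla V(0)=\varepsilon re_1$, with $(\varepsilon r)^2\le\beta\varepsilon$, and $|V(x)|\le\eta|x|^\alpha$. Moreover

$$\varepsilon^{-1}\{V(x)-\varepsilon rx_1\}\to\tfrac12x^\top Hx\quad\text{locally uniformly}.\tag{4.4}$$

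The left side of (4.4) is bounded in size by $C|x|^2$. This follows from Taylor's formula for $|x|\le r/2$, and from the bound on $|V|$ otherwise. It is also at most $\frac12|x|^2$, by concavity of $t^{\alpha/2}$.

Now $w_\eta^2\ge1-2V+2\varepsilon e^{-2V}v$, so (4.1) at the origin gives

$${\rm E}\,e^{-2V(S_j)}v(S_j)\le\varepsilon^{-1}{\rm E}\,V(S_j)\le jd/4 .$$

The measures $v(x)\,dx$ therefore have bounded mass on each compact set. Along a subsequence they converge vaguely to a nonnegative measure $\sigma$. Taking $j=\lceil t^2\rceil$ shows that

$$\sigma\{|x|\le t\}\le Ct^{d+2}\qquad(t\ge1).\tag{4.5}$$

*Step 3: an inequality for $\sigma$.* The quantity

$$\delta(P)=-{\rm tr}\{HG(P)\}-\beta\,{\rm E}\,K(Y-Z)(Y_1-Z_1)^2$$

is weakly continuous in $P$. It is positive at $P_0$ by (4.3), because the second term vanishes there. Fix a continuous, compactly supported density $f$ with $\delta=\delta(f)>0$, and write $G=G(f)$. Define

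$$D_+=2\{n^{-1}K^2*f+(1-n^{-1})(K*f)^2\},\qquad D_-=2f\,\{n^{-1}R+(1-n^{-1})K*K*f\}.$$

Both are continuous and nonnegative. The first has Gaussian tails and the second has compact support. Their difference $D=D_+-D_-$ satisfies

$$\int Dq\,dx={\rm E}_*\int K(x-Y)K(x-Z)\{2q(x)-q(Y)-q(Z)\}\,dx\tag{4.6}$$

for $q$ of polynomial growth. We claim that

$$\int D(x-\xi)\,\sigma(dx)\le-\delta\qquad\text{for every }\xi\in\mathbb R^d.\tag{4.7}$$

Fix $\xi$. Let $f_\eta$ be the density $f(\cdot-\xi)$ conditioned on the set $\{v\le\varepsilon^{-1/2}\}$. The probability of this set tends to one by Markov's inequality. Hence $f_\eta\le\{1+o(1)\}f(\cdot-\xi)$, and $f_\eta\to f(\cdot-\xi)$ in $L_1$. We apply (2.2) to $w_\eta$ and $f_\eta$.

Let $y,z$ lie in the support of $f_\eta$, and put $s=V(y)+V(z)-2V(x)$. We use $e^s\ge1+s$, and $\{(1+a)(1+b)\}^{-1}\ge1-a-b$ for $a,b\ge0$. They give

$$\frac1\varepsilon\Bigl\{\frac{w_\eta(x)^2}{w_\eta(y)w_\eta(z)}-1\Bigr\}
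\ge\frac s\varepsilon+\frac{2e^sv(x)}{(1+\varepsilon^{1/2})^2}-e^s\{v(y)+v(z)\}.$$

Integrate against $K(x-y)K(x-z)$, apply ${\rm E}_*$ under $f_\eta$, and consider the three terms in turn.

- The first tends to $-{\rm tr}(HG)$. The linear part of $V$ contributes nothing by (2.3), and (4.4) with dominated convergence handles the rest.
- The second has lower limit at least $\int D_+(x-\xi)\,\sigma(dx)$. To see this, insert a continuous compactly supported cutoff in $x$. On its support the coefficient of $v(x)$ converges uniformly to $D_+(x-\xi)$. Then let the cutoff increase to one.
- The third has lower limit at least $-\int D_-(x-\xi)\,\sigma(dx)$. Indeed $\int K(x-y)K(x-z)e^s\,dx\to K*K(y-z)$ uniformly for the $y,z$ in question, and $f_\eta\le\{1+o(1)\}f(\cdot-\xi)$.

It remains to bound the last term of (2.2). We have

$$\bigl|\log\{w_\eta(y)/w_\eta(z)\}\bigr|\le(\beta\varepsilon)^{1/2}|y_1-z_1|+C\varepsilon\{1+v(y)+v(z)\},$$

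and both terms on the right are $O(\varepsilon^{1/2})$. Consequently

$$2\bigl[\cosh\log\{w_\eta(y)/w_\eta(z)\}-1\bigr]\le\beta\varepsilon(y_1-z_1)^2+C\varepsilon^{3/2}\{1+v(y)+v(z)\}.$$

The mean of $v$ under $f_\eta$ is bounded, so the second term contributes $o(\varepsilon)$. Altogether,

$$0\ge\liminf\varepsilon^{-1}\Delta(f_\eta)\ge\delta+\int D(x-\xi)\,\sigma(dx),$$

which is (4.7).

*Step 4: no such measure exists.* Let $\psi_t$ be the ${\cal N}(0,2tG)$ density, so that $\partial_t\psi_t={\rm tr}(G\nabla^2\psi_t)$. Averaging (4.7) over $\xi$ with weight $\psi_t$ gives $\int D*\psi_t\,d\sigma\le-\delta$. Fubini's theorem applies because of (4.5).

By (4.6) and (2.3), $\int Dq\,dx={\rm tr}(QG)$ for each polynomial $q$ of degree at most two with Hessian $Q$. Expanding $\psi_t(x-z)$ in $z$ therefore gives $D*\psi_t=\partial_t\psi_t+\zeta_t$, where

$$|\zeta_t(x)|\le Ct^{-(d+3)/2}\int\!\!\int_0^1|D(z)|\,|z|^3\,e^{-|x-\theta z|^2/(Ct)}\,d\theta\,dz .$$

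For $t\ge1$ the exponential has $\sigma$-integral at most $C(t^{1/2}+|z|)^{d+2}$, by (4.5). Hence $\int|\zeta_t|\,d\sigma=O(t^{-1/2})$, and

$$\frac{d}{dt}\int\psi_t\,d\sigma\le-\tfrac12\delta\qquad\text{for all large }t.$$

This is impossible, since $\int\psi_t\,d\sigma$ is finite and nonnegative for every $t$. □

## 5. The size of the threshold

**5A. Bounds in each dimension.** Let $j_\nu$ be the first positive zero of the Bessel function of order $\nu$, and put

$$L_d=(d-2)\,\frac{\bigl(\frac12j_{(d-1)/2}^2\bigr)^{(d-1)/2}}{\Gamma(\frac12(d+1))}.$$

**Theorem 3.** *For $d\ge3$,*

$$L_d\le n_d-1\le\sqrt e\,L_d\qquad\text{and}\qquad n_d-1<\tfrac12(d-2)(d+1)^{(d+1)/2}.$$

*Furthermore $n_d^{2/d}/d\to e/4$ as $d\to\infty$.*

**Proof:** For $s>0$ let

$$\Lambda_k(s)=\sup{\rm E}\,(|U|^2-\tfrac12k+s)e^{-|U|^2},$$

where the supremum is over distributions $P$ on $\mathbb R^k$. Then $\lambda_d=\Lambda_{d-1}(\frac12)$. By (2.4) in dimension $k$,

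$$\Lambda_k(s)=(4\pi)^{k/2}\sup_{g=K*P}\bigl(s\|g\|_2^2-\|\nabla g\|_2^2\bigr).\tag{5.1}$$

Nash's inequality states that $\|g\|_2^{2+4/k}\le C_k\|\nabla g\|_2^2\,\|g\|_1^{4/k}$. Carlen & Loss (1993) showed that the best constant is

$$C_k=\frac{2(1+k/2)^{1+2/k}}{k\,j_{k/2}^2\,\Omega_k^{2/k}},$$

where $\Omega_k$ is the volume of the unit ball, and that it is attained by a nonnegative function.

For a probability density $g$ with $\|g\|_2^2=x$, the bracket in (5.1) is at most $sx-x^{1+2/k}/C_k$. Maximising over $x$ gives

$$\Lambda_k(s)\le B_k(s)=\frac{2s}{k+2}\Bigl(\frac{4\pi kC_ks}{k+2}\Bigr)^{k/2}=s^{1+k/2}\,\Gamma(1+\tfrac12k)\Bigl(\frac2{j_{k/2}}\Bigr)^k.\tag{5.2}$$

A suitable dilation $g_0$ of the extremal density has $(4\pi)^{k/2}(s\|g_0\|_2^2-\|\nabla g_0\|_2^2)=B_k(s)$. Let $P$ have density $g_0$. Parseval's identity and the inequality $(s-|t|^2)e^{-|t|^2}\ge(s-|t|^2)e^{-s}$ give

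$$\Lambda_k(s)\ge e^{-s}B_k(s).\tag{5.3}$$

With $k=d-1$ and $s=\frac12$, (5.2) and (5.3) are the first two bounds of the theorem. The limit follows from $j_\nu\sim\nu$ and Stirling's formula.

For $P={\cal N}(0,(\tau^{-1}-1)I)$ with $0<\tau<1$, the expectation defining $\Lambda_k(s)$ is $\tau^{k/2}(s-\frac12k\tau)$. Choosing $\tau=2s/(k+2)$ shows that

$$\Lambda_k(s)>\Bigl(\frac{2s}{k+2}\Bigr)^{1+k/2}\qquad(2s<k+2).\tag{5.4}$$

The inequality is strict because this $P$ is not optimal. The conditional expectation given $Y=y$ has positive mean and tends to zero as $|y|\to\infty$, so it exceeds its mean at some point. Moving a little mass to that point increases the expectation. This proves the third bound. □

For example, $j_1=3.8317\ldots$ gives $8.34<n_3<9$. The table in Section 1 follows from Theorem 3, with the entries rounded in the cautious direction. The assertion about the least dimension follows from $\log n_d\sim\frac12d\log d$.

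**5B. Relation to the curse of dimensionality.** Silverman (1986, Section 4.5) illustrates the curse by the sample size needed for a given relative accuracy at a normal density. We use an integrated version of that criterion. For standard normal $f$,

$$\frac{{\rm mise}(\tilde f)}{\int f^2}=1-2(1+\tfrac12h^2)^{-d/2}+(1-n^{-1})(1+h^2)^{-d/2}+\frac1{nh^d}.$$

Suppose $d\to\infty$, $n^{2/d}/d\to b\in(0,\infty)$ and $dh^2\to x\in[0,\infty]$. The first three terms tend to $(1-e^{-x/4})^2$. The last tends to infinity if $x<1/b$ and to zero if $x>1/b$. The minimum over $h$ therefore tends to $(1-e^{-1/(4b)})^2$.

The threshold corresponds to $b=e/4$. Along such sequences, some start eventually always wins if this limiting relative error exceeds $(1-e^{-1/e})^2\approx0.095$. If it is below that number, eventually only constant starts are safe.

## 6. Explicit starts in higher dimensions

We now give a bound that needs no Taylor expansion and allows $\gamma$ to be of order $d$. It also lets the two estimators use different sample sizes, which are shown as subscripts.

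**Theorem 4.** *Let $1\le n\le N$, and let $w$ be the start (1.3) with $\gamma>0$,*

$$2\gamma+1\le\tfrac16dN^{-2/d}\qquad\text{and}\qquad\rho^2\ge h^2\{d+6N^{2/d}\log(8Nd)\}.\tag{6.1}$$

*For a square integrable density $f$ put*

$$c=\tfrac12d-1-2\gamma,\qquad q={\rm E}\Bigl(1+\frac{ch^2}{\rho^2+|X_1-\mu|^2}\Bigr)^{-2\gamma}<1 .$$

*Then*

$${\rm mise}_n(\hat f)-{\rm mise}_N(\tilde f)\le\frac R{h^d}\Bigl(\frac qn-\frac{1+3q}{4N}\Bigr).$$

*The right side is negative for $n=N$, so $w$ always wins at $(N,h)$. It is also negative whenever $n\ge4qN$.*

**Proof:** Take $\mu=0$ and $h=1$, and put $p=2\gamma$ and $\nu=N^{-2/d}$. By (6.1), $\nu d>6$ and $c\ge d/3>2$.

The function $F(t,x)=(\rho^2+|x|^2+ct)^{-p}$ satisfies $\partial_tF\ge\frac14{\rm tr}\,\nabla^2F$. So with $W$ standard normal, ${\rm E}\,F(t,m+\{\frac12(1-t)\}^{1/2}W)$ is nondecreasing on $[0,1]$. This gives

$$\pi^{-d/2}\int e^{-|x-m|^2}w(x)^2\,dx\le(\rho^2+|m|^2+c)^{-p}.$$

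Write $A_y=\rho^2+|y|^2$ and $\bar A=\frac12(A_y+A_z)=\rho^2+|m|^2+|u|^2$. By (2.1) and $(A_yA_z)^{1/2}\le\bar A$,

$$\frac{J(y,z)}R\le e^{-|u|^2}(A_yA_z)^{p/2}\bigl\{(\bar A-|u|^2+c)^{-p}-\bar A^{-p}\bigr\}
=\int_0^\infty b_t(y)b_t(z)k_t(u)\,dt,\tag{6.2}$$

where

$$b_t(y)^2=\frac{A_y^pt^{p-1}e^{-tA_y}}{\Gamma(p)},\qquad k_t(u)=e^{-|u|^2}\{e^{t(|u|^2-c)}-1\}.$$

Let $g(A)=1-(1+c/A)^{-p}$, a decreasing function. Then

$$g(A_y)=\int_0^\infty b_t(y)^2(1-e^{-tc})\,dt,\qquad{\rm E}\,g(A_Y)=1-q,\qquad J(y,y)\le-R\,g(A_y).$$

We split the integral in (6.2) at $t_0=\nu/3$.

For $t\le t_0$ write

$$k_t(u)=\int_0^te^{-\theta c}(|u|^2-c)e^{-(1-\theta)|u|^2}\,d\theta .$$

After rescaling $U$, we have for every distribution

$${\rm E}\,(|U|^2-c)e^{-(1-\theta)|U|^2}\le\frac{\Lambda_d(s)}{1-\theta},\qquad s=p+1+c\theta\le\tfrac13\nu d .$$

The Nash constant satisfies $C_d\le2/(\pi ed)$, a consequence of the logarithmic Sobolev inequality; see Beckner (1999). So (5.2) gives

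$$\Lambda_d(s)\le\tfrac23\{8\nu/(3e)\}^{d/2}\le\tfrac23N^{-1}.$$

As $1-\theta\ge\frac23$, we obtain ${\rm E}\,k_t(U)\le(1-e^{-tc})/(cN)$. By (2.5) and $c>2$, the range $t\le t_0$ contributes at most $(1-q)/(2N)$ to ${\rm E}\,J(Y,Z)/R$.

For $t>t_0$ put $B=\bar A-|u|^2$, so that $B\ge\rho^2\ge p+1$. This part of (6.2) is at most

$$\frac{e^{-|u|^2}\bar A^p}{\Gamma(p)}\int_{t_0}^\infty t^{p-1}e^{-tB}\,dt
\le e^{-|u|^2}\bar A^p\,\frac{p\,e^{-t_0B/2}}{t_0}\Bigl(\frac2B\Bigr)^{p+1}
\le\frac p{16N\bar A}.$$

The last step uses $(\bar A/B)^{p+1}\le e^{|u|^2}$, $1/t_0\le d/2$ and $\frac12t_0B\ge p+1+\log(8Nd)$. Since $c\ge1$,

$$g(\bar A)\ge1-e^{-p/(\bar A+1)}\ge\frac p{\bar A+1+p}\ge\frac p{2\bar A}.$$

Also $g(\bar A)\le g(A_y)+g(A_z)$. The range $t>t_0$ therefore contributes at most $(1-q)/(4N)$.

We have shown that

$${\rm E}\,J(Y,Y)\le-R(1-q),\qquad{\rm E}\,J(Y,Z)\le\tfrac34R(1-q)/N .$$

Let $\bar f={\rm E}\hat f$. Then $\|\bar f\|_2^2=\|K*f\|_2^2+{\rm E}\,J(Y,Z)$, and $\int\bar ff\ge\int(K*f)f$ by the proof of Lemma 1. Since $n\le N$,

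$${\rm mise}_n(\hat f)\le\frac{Rq}n+\Bigl(1-\frac1N\Bigr)\|\bar f\|_2^2-2\int(K*f)f+\int f^2 .$$

Subtracting ${\rm mise}_N(\tilde f)$ leaves at most $R\{q/n-1/N+\frac34(1-q)/N\}$, as claimed. □

**Example.** Fix $a,b>0$ and $0<h_0<h_1$, and let $N=\lfloor e^{ad}\rfloor$ with $d$ large. Choose $\gamma$ and $\rho$ to give equality in (6.1) at $h=h_1$. Then $\gamma$, $c$ and $\rho^2$ are all of order $d$, and the start always wins at $(N,h)$ for every $h\le h_1$.

Suppose also that $h\ge h_0$ and $\Pr\{|X_1-\mu|^2>bd\}\le e^{-d/b}$. Then $q$ is exponentially small in $d$. Hence there is an $\epsilon>0$, depending only on $a,b,h_0,h_1$, such that $\hat f$ with $\lceil N^{1-\epsilon}\rceil$ observations beats $\tilde f$ with $N$. Nothing is assumed about the smoothness or shape of $f$. This compares the two estimators only; it does not say that either is accurate at such sample sizes.

## 7. Supplementing remarks

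**7A. Safe starts are improper.** For $n=1$, Lemma 1 and Step 1 of Section 4 show that $w$ is safe if and only if $w^2$ is superharmonic in the sense of (4.1). For every $n$ and $d$, a safe start obeys (4.2) and so is not integrable. In particular no fixed normal start is safe.

**7B. Why a normal start so often wins.** Let $f$ have compact support, let $h=1$, and take $w(x)=\exp(-\frac12a|x-\mu|^2)$. By (2.2) and (2.3),

$$\Delta(f)=-a\,{\rm tr}\,G(f)+O(a^2)\qquad\text{as }a\to0,$$

and ${\rm tr}\,G(f)>0$. So a wide enough normal start beats the kernel estimator at any given compactly supported density, for every $n$ and $d$. This helps to explain Hjort & Glad's findings for very non-normal densities. How wide the start must be depends on $f$.

**7C. The exponent in Theorem 4 has the best possible order.** Suppose (1.3) is safe at $(n,1)$, with $d\ge3$ and $n\ge2$, and put $c=\frac12d-1-2\gamma$. Translate a bounded, compactly supported density by $re_1$ and let $r\to\infty$. Keeping the term $\frac12s^2$ in the expansion of Section 3 gives

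$$\frac{r^2\Delta}{2\gamma}\to R\,{\rm E}_*(|U|^2-2U_1^2-c)e^{-|U|^2}-2\gamma\,{\rm E}\,K(Y-Z)(Y_1-Z_1)^2 .$$

The limit must be nonpositive, and by weak continuity this extends to all distributions. A point mass gives $c\ge0$. Distributions on $\{y_1=0\}$ give $(n-1)\Lambda_{d-1}(2\gamma+\frac12)\le c$. By (5.4),

$$4\gamma+1\le(d+1)\Bigl\{\frac d{2(n-1)}\Bigr\}^{2/(d+1)}.$$

For $n\le d^{d/2}$ the right side is at most a universal constant times $dn^{-2/d}$, the order allowed by (6.1).

**7D. Estimated starts.** Theorems 1 and 4 hold for all centres and all sufficiently large scales. They therefore apply, by conditioning, when these parameters are chosen from independent data within the stated ranges. The results do not cover starts or bandwidths fitted to the same sample, or kernels other than the normal.
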